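\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ntr}{n_{\text{tr}}}
\newcommand{\ncal}{n_{\text{cal}}}
\newcommand{\Dtr}{\mathcal{D}_{\text{tr}}}
\newcommand{\Dcal}{\mathcal{D}_{\text{cal}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\theta^\star}
\newcommand{\GCP}{\Gamma^{\text{CP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Computation and Informativeness\\ of Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) makes any trained model reliable, but small prediction sets require a small quantile of the loss, whereas training algorithms minimize its mean. This paper determines how close efficient training can come to the best quantile, for convex log-losses and arbitrary data distributions. Let $b$ bound the norm of the outputs of the best model. We give a polynomial-time algorithm whose CP sets exceed the size bound of that model by a factor $\exp(O(b))$ for smooth losses and $\exp(O(b^{2/3}))$ for Lipschitz losses, at any fixed coverage slack and for any number of parameters. Both exponents are optimal among algorithms that make polynomially many loss and gradient queries, the second up to a logarithmic factor. Training a single model and then calibrating it can be forced to lose $\exp(\Omega(b^2))$ on smooth losses, however much data is available. For labels with $T$ coordinates and bounded model outputs, as in sequence prediction, multi-label classification and multi-output regression, the overhead of our algorithm is $O(1/\sqrt{T})$ nats per coordinate.
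\end{abstract}

\section{Introduction}

\emph{Context and motivation}: \emph{Conformal prediction} (CP) turns a trained model into a set predictor with guaranteed coverage \cite{vovk}. The size of the sets is left to the model. Zecchin, Park, Simeone and Hellstr\"om \cite{zecchin} bounded this size in terms of the training scores and the generalization error of the base predictor. They closed by asking for a training algorithm that produces small sets.

The main obstacle is computational. CP thresholds the loss at its $(1-\alpha)$-quantile, and this quantile is not convex in the parameters even when the loss is. The minimizer of the mean loss is a poor substitute: for labels with $T$ coordinates, its sets can be $e^{\Omega(T)}$ times too large with no generalization error at all. We ask how informative a reliable set predictor can be made in polynomial time, when the model may be misspecified.

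\noindent\emph{Related work}: The expected size of CP sets for a given model is studied in \cite{dhillon,zecchin}. Conformal training optimizes differentiable proxies of the size \cite{stutz}. The guarantees in \cite{bai,lebars} are statistical, and apply to solutions of empirical problems that are in general non-convex. Efficiency bounds for stochastic gradient descent are known for well-specified linear quantile models with scalar labels \cite{yao}.

The closest work is by Gao, Shan, Srinivas and Vijayaraghavan, who study arbitrary distributions on $\R^T$ without inputs. In polynomial time, they find a set whose volume is within a factor $\exp(T^{1/2+o(1)})$ of the best Euclidean ball \cite{gaoballs}. They also prove hardness results for algorithms that must output a ball, and the lesson that one should leave the comparator class is theirs. Against ellipsoids with axis ratio $\kappa$, they obtain a factor $O(\kappa)^{\gamma T}$ at miscoverage $O(\alpha/\gamma)$ \cite{gaoell}. These algorithms rely on the geometry of balls and ellipsoids, and they do not train a predictor. We know of no comparable guarantee for general convex models, and of no matching converse.

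\noindent\emph{Main contributions and organization}: We give one training algorithm for all smooth or Lipschitz convex log-losses. It learns a small polytope of parameters, and scores each candidate label after adapting the model to that label within the polytope. On all but an $\epsilon$ fraction of the examples, the resulting score is nearly as small as the loss of any given bounded model (Theorem~\ref{th:main}). We then show that its overhead is optimal for first-order algorithms, and that no such algorithm can match it by calibrating a single model (Theorem~\ref{th:converse}). In particular, the square-root exponent of \cite{gaoballs} extends to regression with any number of features, to multi-label classification, and to the last layer of an autoregressive model.

Section II sets up the problem, Section III states the results, Section IV works out examples, and Section V concludes. Proofs are in the Appendix.

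\section{Problem Definition}

Examples $Z=(X,Y)\in\mathcal{X}\times\Y$ are drawn i.i.d.\ from an unknown distribution $P_Z$. They are divided into a training set $\Dtr$ of size $\ntr$ and a calibration set $\Dcal$ of size $\ncal$. The label space carries a measure $\mathrm{d}y$, such as counting or Lebesgue measure, and $|S|$ is the measure of $S\subseteq\Y$. Following \cite{zecchin}, we call a set predictor $\Gamma$ \emph{$\alpha$-reliable} if $\Pr[Y\in\Gamma(X)]\geq1-\alpha$, and we call $\Lambda(\Gamma)=\E|\Gamma(X)|$ its \emph{inefficiency}. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

\subsection{Model Training}

A parameter $\theta\in\R^p$ incurs the loss $\ell_\theta(z)$ on the example $z$. The first assumption says that this is a log-loss.

\begin{assumption}\label{as:norm}
For all $\theta$ and $x$, we have $\int_{\Y}e^{-\ell_\theta(x,y)}\mathrm{d}y\leq1$.
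\end{assumption}

The parameter acts through an array of outputs $A_z\theta\in\R^{T\times K}$, such as $K$ logits at each of $T$ positions. The linear map $A_z$ is known and may depend arbitrarily on $z$. We use the norm
\begin{equation}
\|u\|^2=\sum_{t=1}^T\max_{1\leq v\leq K}u_{t,v}^2,
\end{equation}
which is the Euclidean norm $\|u\|_2$ when $K=1$.

\begin{assumption}\label{as:convex}
We have $\ell_\theta(z)=\varphi_z(A_z\theta)$ with $\varphi_z$ convex, and one of the following holds for all $z,u,w$:
\begin{itemize}
\item \emph{smooth case}: $\varphi_z$ is differentiable and
\[
\varphi_z(u+w)\leq\varphi_z(u)+\ip{\nabla\varphi_z(u)}{w}+\|w\|^2/2;
\]
\item \emph{Lipschitz case}: $K=1$ and $|\varphi_z(u+w)-\varphi_z(u)|\leq\|w\|$.
\end{itemize}
\end{assumption}

Other smoothness or Lipschitz constants can be absorbed into $A_z$, and a pre-trained predictor can be absorbed into $\varphi_z$. For $b\geq1$, we compete with all models in
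\begin{equation}
\Theta_b=\{\theta\in\R^p:\|A_Z\theta\|\leq b\text{ almost surely}\}.
\end{equation}
Neither the parameters nor the features need to be bounded, and $P_Z$ need not resemble any model.

Algorithms access the loss through \emph{queries}, which return the value and a subgradient of $\varphi_z$ at $u$ for a chosen pair $(z,u)$. Running time counts queries, evaluations of $A_z$, Gaussian draws and elementary operations on real numbers.

\subsection{Reliable Set Predictors via Conformal Prediction}

Let $R(x,y)$ be a non-conformity (NC) score computed from $\Dtr$. Let $\mathcal{Q}_{1-\alpha}$ be the $\lceil(\ncal+1)(1-\alpha)\rceil$-th smallest calibration score, or $+\infty$ if this index exceeds $\ncal$. The predictor
\begin{equation}\label{eq:cp}
\GCP(x)=\{y\in\Y:R(x,y)\leq\mathcal{Q}_{1-\alpha}\}
\end{equation}
is $\alpha$-reliable for every $P_Z$ \cite{vovk}. We write $\Lambda^{\text{CP}}$ for its inefficiency given the trained score. Since $\Y$ may be exponentially large or infinite, sets are represented by membership tests.

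\subsection{Size of a Level Set}

Assumption~\ref{as:norm} and Markov's inequality give
\begin{equation}\label{eq:kraft}
|\{y:\ell_\theta(x,y)\leq\tau\}|\leq e^\tau .
\end{equation}
A model whose loss has $(1-\alpha)$-quantile $\tau$ therefore yields $\alpha$-reliable sets of size at most $e^\tau$. The best such bound over $\Theta_b$ is our benchmark. In Section IV we convert it into the actual inefficiency of competing set predictors.

\section{Inefficiency and Computation}

\subsection{Main Results}

Fix a coverage slack $\epsilon\in(0,1/2)$ and a failure probability $\delta\in(0,1/2)$. Define
\begin{equation}
B=b\sqrt{\frac{\log(2K)\log(2/\epsilon)}{\epsilon}},
\end{equation}
and let $\Delta_0=B$ in the smooth case and $\Delta_0=B^{2/3}$ in the Lipschitz case.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:norm} and~\ref{as:convex}, there is a randomized algorithm that uses
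\[
\ntr=O\Big(\frac{p\,\Delta_0}{\epsilon^2}\log^2\frac{2pTK}{\epsilon}\,\log\frac1\delta\Big)
\]
examples and returns an NC score $R$ with $\int_{\Y}e^{-R(x,y)}\mathrm{d}y\leq1$ for all $x$. Training, and each evaluation of $R$, take time polynomial in $p$, $T$, $K$, $b$, $1/\epsilon$ and $\log(1/\delta)$. Let
\[
\Delta=C\Delta_0+\log\lceil\log_2(1/\delta)\rceil .
\]
For every $P_Z$ and every $\ts\in\Theta_b$, with probability at least $1-\delta$ over training, the score satisfies
\begin{equation}\label{eq:pointwise}
\Pr_Z\big[R(Z)\leq\ell^\star(Z)+\Delta\big]\geq1-\epsilon,
\end{equation}
where $\ell^\star(z)=\min_{|\beta|\leq1}\ell_{\beta\ts}(z)\leq\ell_{\ts}(z)$.

Suppose that \eqref{eq:pointwise} holds, that $\Pr[\ell^\star(Z)\leq\tau]\geq1-\alpha+2\epsilon$, and that $\ncal\geq2/\epsilon$. Then, with probability at least $1-e^{-\ncal\epsilon^2/2}$ over $\Dcal$, we have $|\GCP(x)|\leq e^{\tau+\Delta}$ for all $x$. In particular,
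\begin{equation}\label{eq:final}
\Lambda^{\text{CP}}\leq e^{\tau+\Delta}+|\Y|\,e^{-\ncal\epsilon^2/2}.
\end{equation}
\end{theorem}

For the converse, an \emph{$N$-query predictor} is any randomized procedure that receives the data and a pair $(x,y)$, makes at most $N$ queries, and decides whether $y\in\Gamma(x)$. The count includes training and calibration, and all other computation is free. It is a \emph{single-model predictor} if
\[
\Gamma(x)=\{y:\ell_\theta(x,y)\leq r\},
\]
where $\theta$ and $r$ are computed with at most $N$ queries and without seeing $y$. The procedure analyzed in \cite{zecchin} has this form when the loss is used as the NC score. In the next theorem, coverage and inefficiency are also averaged over the data and the randomness of the predictor.

\begin{theorem}\label{th:converse}
Fix $\alpha\in(0,1/2]$, $b\geq1$ and integers $n,N\geq1$. Consider one of the following settings, and assume $\Delta_-\geq C$:
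\begin{enumerate}
\item[(a)] smooth case, with $\Delta_-=b$;
\item[(b)] Lipschitz case, with $\Delta_-=(b^2/\log(2N))^{1/3}$;
\item[(c)] smooth case and single-model predictors, with $\Delta_-=b^2$.
\end{enumerate}
There are a number $\tau$ and a finite family of instances $(\ell,P_Z)$, with $K=1$ and $p=T=O(b\log(2N))$, for which the following holds. Every instance satisfies Assumptions~\ref{as:norm} and~\ref{as:convex}, and has a model $\ts\in\Theta_b$ with
\begin{equation}\label{eq:goodmodel}
\Pr[\ell_{\ts}(Z)\leq\tau]\geq1-5\alpha/6 .
\end{equation}
Yet every $N$-query predictor that uses $n$ examples and is $\alpha$-reliable on the family satisfies, on some instance,
\begin{equation}\label{eq:lower}
\Lambda(\Gamma)\geq c\,\alpha\,e^{\tau+c\Delta_-}.
\end{equation}
\end{theorem}

\subsection{Discussion}

Condition \eqref{eq:goodmodel} meets the coverage hypothesis of Theorem~\ref{th:main} for $\epsilon\leq\alpha/12$. For fixed $\alpha$, $K$ and such $\epsilon$, the best overhead achievable with polynomially many queries is thus $\Theta(b)$ for smooth losses. For Lipschitz losses it is $b^{2/3}$, up to a factor $O((\log N)^{1/3})$. The converse holds for every sample size $n$, so more data does not help. By \eqref{eq:kraft}, it also holds against the actual size of the best level set.

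Part (c) shows that good generalization does not by itself make sets informative. Least squares gives an elementary illustration. With probability $1-\alpha/2$, let $Y\in\R^T$ be uniform on the centered sphere of radius $\sqrt T$ in the hyperplane $y_1=0$. Otherwise, let $Y=(2/\alpha)\sqrt T e_1$. The exact least squares fit is $\sqrt Te_1$, and for $\alpha\leq1/2$ all its residuals have norm at least $\sqrt{2T}$. Its CP sets are therefore at least $2^{T/2}$ times larger than the ball of radius $\sqrt T$, which has coverage $1-\alpha/2$.

The algorithm is specified in Appendix A. It maintains a separate parameter $\theta(z)$ for every example $z$. In each of $k$ rounds it learns a few directions that are shared by all examples. For most examples, one of these directions correlates with the current gradient at least as well as the unknown $\ts$ does. Each example then takes its own Frank--Wolfe step \cite{fw,clarkson}. For smooth losses, the excess over $\ell^\star$ falls to $O(b^2/k)$. Wrong labels benefit from this adaptation too, but a counting argument limits the resulting growth of the sets to $O(k+b^2/k)$ nats. The choice $k\asymp b$ balances the two terms.

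Several ingredients are classical. The directions come from a logarithmic objective, whose competitive property is that of the log-optimal portfolio \cite{bellcover}, and from Gaussian rounding of a semidefinite relaxation \cite{nrt}. The counting argument bounds a Shtarkov integral \cite{shtarkov} in the manner of Maurey's lemma \cite{pisier}. Refitting to a candidate label is familiar from full CP \cite{vovk}. The converse hides a direction from the oracle, in the tradition of \cite{ny}.

The score does not depend on $\alpha$. If $b$ or a scale parameter of the loss is unknown, one can train on $J$ candidate values and take the smallest score plus $\log J$. This increases $\Delta$ by $\log J$.

\section{Examples}

In this section $\epsilon$ and $\delta$ are fixed, and $O(\cdot)$ hides the dependence on them. We assume $\ncal\geq2/\epsilon$. All size bounds hold for every $x$, with probability at least $1-\delta-e^{-\ncal\epsilon^2/2}$.

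\subsection{Sequence and Multi-label Classification}

\subsubsection{Autoregressive models}
Let $\Y=\{1,\dots,K\}^T$. Suppose that the logit of symbol $v$ at position $t$ is
\[
u^0_{t,v}(x,y_{<t})+\ip{a_{t,v}(x,y_{<t})}{\theta},
\]
where the base logits $u^0$ and the features $a$ are arbitrary. This describes fine-tuning the last layer of a network. The negative log-likelihood satisfies Assumption~\ref{as:norm}. It is smooth, since the Hessian of each log-sum-exp term, evaluated in a direction $w$, is a variance and is at most $\max_vw_v^2$.

Every model that changes the logits by at most $\rho\geq1$ lies in $\Theta_b$ with $b=\rho\sqrt T$. Hence
\[
\log|\GCP(x)|\leq\tau+O\big(\rho\sqrt{T\log(2K)}\big),
\]
where $\tau$ is the $(1-\alpha+2\epsilon)$-quantile of the loss of any given such model. The overhead per symbol tends to zero as $T$ grows.

\subsubsection{Multi-label classification}
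Let $\Y=\{-1,1\}^T$ and $u(x)=W\phi(x)$, for any finite-dimensional feature map $\phi$. We train with the logistic loss
\[
\ell_W(x,y)=\sum_{t=1}^T\big[\log(2\cosh u_t(x))-y_tu_t(x)\big].
\]
Ranking the labels by their probability under a model $W$, and cutting the ranking at any input-dependent level, gives
\begin{equation}\label{eq:multilabel}
\Gamma^\star(x)=\{y:\ip{y}{u(x)}\geq h(x)\}.
\end{equation}

\begin{corollary}\label{cor:class}
Fix $\gamma\in(0,1]$ and take $b=\sqrt T/\gamma$. Let $\Gamma^\star$ be any predictor \eqref{eq:multilabel} with $\|u(X)\|_2\leq\sqrt T$ almost surely and
\[
\Pr[\ip{Y}{u(X)}\geq h(X)+\gamma T]\geq1-\alpha+3\epsilon .
\]
Then $|\GCP(x)|\leq e^{O(\sqrt T/\gamma)}\,\Lambda(\Gamma^\star)$.
\end{corollary}

\subsection{Multi-output Regression}

Let $\Y=\R^T$. Fix a base predictor $f_0$, a finite-dimensional feature map $\phi$, a radius $r>0$, and a norm $\|\cdot\|_\circ\leq\|\cdot\|_2$. Examples are the rescaled $\ell_q$ norms $T^{1/2-1/q}\|\cdot\|_q$ with $1\leq q\leq2$. Consider the predictors
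\begin{equation}\label{eq:tube}
\Gamma^\star(x)=\{y:\|y-f_0(x)-W\phi(x)\|_\circ\leq r\}.
\end{equation}

\begin{corollary}\label{cor:reg}
Fix $\rho\geq1$. Let $\Gamma^\star$ be any predictor \eqref{eq:tube} with coverage at least $1-\alpha+2\epsilon$ and $\|W\phi(X)\|_2\leq\rho r$ almost surely. With the losses given in Appendix D,
\[
\frac{|\GCP(x)|}{\Lambda(\Gamma^\star)}\leq
\begin{cases}
e^{O(\rho\sqrt T)}&\text{for the Euclidean norm},\\
e^{O((\rho T)^{2/3})}&\text{for every norm }\|\cdot\|_\circ.
\end{cases}
\]
\end{corollary}

For fixed $\rho$, the first bound corresponds to enlarging the radius by a factor $1+O(T^{-1/2})$, whatever the number of features. In the least squares example of Section III-B, taking $f_0$ to be the least squares fit and $\phi\equiv1$ reduces the factor $2^{T/2}$ to $e^{O(\sqrt T)}$.

\section{Conclusion}

For smooth and Lipschitz convex log-losses, we have identified the price of efficient training for informative CP, and attained it with a score that adapts the model to each candidate label. The converse concerns algorithms that access the loss through queries, so a particular model may allow a smaller overhead. We do not claim that the dependence on $\epsilon$ and $K$, or the training set size, is optimal. The constants have not been optimized, and a numerical study remains to be done.

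\begin{thebibliography}{99}
\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{zecchin} M.~Zecchin, S.~Park, O.~Simeone, and F.~Hellstr\"om, ``Generalization and informativeness of conformal prediction,'' arXiv:2401.11810, 2024.
\bibitem{dhillon} G.~S. Dhillon, G.~Deligiannidis, and T.~Rainforth, ``On the expected size of conformal prediction sets,'' arXiv:2306.07254, 2023.
\bibitem{stutz} D.~Stutz, K.~Dvijotham, A.~T. Cemgil, and A.~Doucet, ``Learning optimal conformal classifiers,'' in \emph{Proc. ICLR}, 2022.
\bibitem{bai} Y.~Bai, S.~Mei, H.~Wang, Y.~Zhou, and C.~Xiong, ``Efficient and differentiable conformal prediction with general function classes,'' arXiv:2202.11091, 2022.
\bibitem{lebars} B.~Le~Bars and P.~Humbert, ``On volume minimization in conformal regression,'' arXiv:2502.09985, 2025.
\bibitem{yao} Y.~Yao, L.~He, and M.~Gastpar, ``Non-asymptotic analysis of efficiency in conformalized regression,'' arXiv:2510.07093, 2025.
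\bibitem{gaoballs} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan, ``Computing high-dimensional confidence sets for arbitrary distributions,'' in \emph{Proc. COLT}, 2025, arXiv:2504.02723.
\bibitem{gaoell} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan, ``Learning confidence ellipsoids and applications to robust subspace recovery,'' arXiv:2512.16875, 2025.
\bibitem{fw} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, 1956.
\bibitem{clarkson} K.~L. Clarkson, ``Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm,'' \emph{ACM Trans. Algorithms}, vol.~6, 2010.
\bibitem{bellcover} R.~M. Bell and T.~M. Cover, ``Competitive optimality of logarithmic investment,'' \emph{Math. Oper. Res.}, vol.~5, 1980.
\bibitem{nrt} A.~Nemirovski, C.~Roos, and T.~Terlaky, ``On maximization of quadratic form over intersection of ellipsoids with common center,'' \emph{Math. Program.}, vol.~86, 1999.
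\bibitem{shtarkov} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pollack} R.~Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{C. R. Acad. Sci. Paris}, vol.~316, 1993.
\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}, 2nd~ed. MIT Press, 2018.
\end{thebibliography}

\appendix

\subsection{The Training Algorithm}

Set
\begin{gather*}
\eta=\frac{\epsilon}{20},\qquad m=\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad D^2=\frac{768\,b^2\log(2K)}{\eta},\\
k=\Big\lceil\frac{\Delta_0}{\log(24m)}\Big\rceil,\qquad n_0=\Big\lceil\frac{Cpm}{\eta^2}\log\frac{2pTK}{\eta}\Big\rceil .
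\end{gather*}
Let $\mu=1$ in the smooth case and $\mu=\Delta_0$ in the Lipschitz case. In both cases $B^2=\mu\Delta_0^2$ and $\Delta_0\geq1$. Moreover, $D^2\log(24m)\leq CB^2$ and $\log(24m)\leq C\epsilon^{-1/3}\leq C\Delta_0$. Therefore
\begin{equation}\label{eq:balance}
k\log(24m)+\frac{D^2}{\mu k}+\mu\leq C\Delta_0 .
\end{equation}

\subsubsection{Smoothing}
In the smooth case, let $F_z(\theta)=\ell_\theta(z)$. In the Lipschitz case, let $F_z$ be the Moreau envelope
\[
F_z(\theta)=\min_w\Big\{\varphi_z(w)+\frac{\|w-A_z\theta\|_2^2}{2\mu}\Big\}.
\]
In both cases $F_z$ is convex and differentiable, and
\begin{gather}
\ell_\theta(z)-\mu/2\leq F_z(\theta)\leq\ell_\theta(z),\label{eq:close}\\
F_z(\theta+\zeta)\leq F_z(\theta)+\ip{\nabla F_z(\theta)}{\zeta}+\frac{\|A_z\zeta\|^2}{2\mu}.\label{eq:smooth}
\end{gather}
We can deterministically compute a vector $g_z(\theta)$ in the row space of $A_z$ such that
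\begin{equation}\label{eq:inexact}
|\ip{g_z(\theta)-\nabla F_z(\theta)}{\zeta}|\leq1\quad\text{if }\|A_z\zeta\|\leq2D.
\end{equation}
In the smooth case we use the gradient itself. In the Lipschitz case the gradient is $A_z^\top(A_z\theta-w)/\mu$, where the minimizer $w$ lies within distance $\mu$ of $A_z\theta$. On that ball the objective is $1/\mu$-strongly convex and $2$-Lipschitz. So $O(D^2)$ projected subgradient steps locate $w$ within distance $\mu/(2D)$, which gives \eqref{eq:inexact}.

\subsubsection{One run}
Start with $\theta_0(z)=0$ for all $z$. Round $j=1,\dots,k$ has three steps, in which $g(z)=g_z(\theta_{j-1}(z))$.

\emph{Step 1.} Draw fresh examples $z_1,\dots,z_{n_0}$. Let $g_i=g(z_i)$, and let $a_{i,t,v}\in\R^p$ be the rows of $A_{z_i}$. Solve to additive accuracy $\eta$ the concave program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{\Sigma\succeq0}\quad&\frac1{n_0}\sum_{i:g_i\neq0}\log(g_i^\top\Sigma g_i)\\
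\text{s.t.}\quad&\sum_t\max_v a_{i,t,v}^\top\Sigma a_{i,t,v}\leq b^2\quad\text{for all }i.
\end{aligned}
\end{equation}

\emph{Step 2.} Draw $\zeta_{j,1},\dots,\zeta_{j,m}$ independently from $\mathcal{N}(0,48\Sigma/\eta)$, and store them.

\emph{Step 3.} For any $z$, let $v_j(z)$ minimize $\ip{g(z)}{v}$ over
\[
v\in\{0\}\cup\{\pm\zeta_{j,l}:\|A_z\zeta_{j,l}\|\leq D\},
\]
breaking ties in a fixed order. Put
\[
s_j(z)=\ip{g(z)}{\theta_{j-1}(z)-v_j(z)}-1,
\]
and let $t_j(z)$ minimize $-ts_j(z)+2t^2D^2/\mu$ over $t\in[0,1]$. Define
\[
\theta_j(z)=(1-t_j(z))\,\theta_{j-1}(z)+t_j(z)\,v_j(z).
\]

The function $\theta_j(\cdot)$ is evaluated at any $z$ by replaying Step 3 with the stored vectors. By convexity, $\|A_z\theta_j(z)\|\leq D$.

Program \eqref{eq:sdp} is solvable in polynomial time. Restrict it to the span of the rows $a_{i,t,v}$, which contains all $g_i$, and choose coordinates with $\sum_{i,t,v}a_{i,t,v}a_{i,t,v}^\top=I$. A matrix $\Sigma\succeq0$ is then feasible if $\operatorname{tr}\Sigma\leq b^2$, and only if $\operatorname{tr}\Sigma\leq n_0Kb^2$. Imposing $\Sigma\succeq\eta b^2I/(4p)$ lowers the optimum by at most $\eta/2$, as is seen by mixing a maximizer with $b^2I/p$. It also makes the objective Lipschitz with a polynomial constant, so the ellipsoid method applies.

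\subsubsection{The score}
Perform $L=\lceil\log_2(1/\delta)\rceil$ independent runs, with final maps $\theta_k^{(1)},\dots,\theta_k^{(L)}$, and return
\begin{align}
R(z)&=\min_{r\leq L}\ell_{\theta_k^{(r)}(z)}(z)+\Delta_1+\log L,\label{eq:score}\\
\Delta_1&=k\log(24m)+\frac{D^2}{8\mu k}+\frac\mu2.\nonumber
\end{align}
The algorithm uses $Lkn_0$ examples and polynomial time, as stated in Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:main}}

Fix $P_Z$ and $\ts\in\Theta_b$. The three lemmas below concern a single run. Say that round $j$ \emph{succeeds at $z$} if, for some $l\leq m$,
\begin{equation}\label{eq:success}
\|A_z\zeta_{j,l}\|\leq D\quad\text{and}\quad|\ip{g(z)}{\zeta_{j,l}}|\geq|\ip{g(z)}{\ts}|.
\end{equation}

\begin{lemma}\label{lem:round}
Each round fails at $Z$ with probability at most $5\eta$, over the run and an independent $Z\sim P_Z$.
\end{lemma}

\begin{proof}
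Condition on the earlier rounds, which fixes the function $g$. We first bound the failure rate on the batch. Let $\sigma_i^2=g_i^\top\Sigma g_i$. Almost surely, $\ts{\ts}^\top$ is feasible in \eqref{eq:sdp}, and hence so is $(1-\eta)\Sigma+\eta\ts{\ts}^\top$. Near-optimality of $\Sigma$ gives
\[
\frac1{n_0}\sum_{i:g_i\neq0}\log\Big(1-\eta+\eta\frac{\ip{g_i}{\ts}^2}{\sigma_i^2}\Big)\leq\eta .
\]
Each term is at least $-2\eta$, and a term with $\ip{g_i}{\ts}^2>3\sigma_i^2/\eta$ exceeds $1$. So at most $3\eta n_0$ indices satisfy this last inequality.

Consider any other index $i$, and let $\zeta\sim\mathcal{N}(0,48\Sigma/\eta)$. The standard deviation of $\ip{g_i}{\zeta}$ is at least $4|\ip{g_i}{\ts}|$. Hence the second condition in \eqref{eq:success} fails with probability at most $1/4$.

For centered Gaussian variables $G_1,\dots,G_K$ with variances at most $\sigma^2$, Jensen's inequality gives
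\[
\E\max_vG_v^2\leq4\sigma^2\log\sum_v\E e^{G_v^2/(4\sigma^2)}\leq4\sigma^2\log(2K).
\]
Summing over $t$ and using the constraint in \eqref{eq:sdp}, we obtain
\[
\E\|A_{z_i}\zeta\|^2\leq192\,b^2\log(2K)/\eta=D^2/4 .
\]
So the first condition also fails with probability at most $1/4$. All $m$ draws fail with probability at most $2^{-m}\leq\eta$. The expected fraction of the batch at which the round fails is thus at most $4\eta$.

It remains to pass to a fresh example. We use the fact that $q$ polynomials of degree at most two in $p$ variables have at most $(Cq)^p$ sign vectors \cite{pollack}. Fix any $n_0$ examples, and consider the following polynomials in $\zeta$:
\[
\ip{a_{i,t,v}}{\zeta}^2-\ip{a_{i,t,v'}}{\zeta}^2,\qquad\ip{g_i}{\zeta}^2-\ip{g_i}{\ts}^2 .
\]
There are at most $2n_0TK^2$ of them. Once their signs are fixed, each of the $n_0$ functions $\|A_{z_i}\zeta\|^2-D^2$ is a quadratic polynomial. Therefore, as $\zeta_{j,1},\dots,\zeta_{j,m}$ vary, the failure events induce at most $\Pi=(Cn_0TK)^{3pm}$ patterns on the examples.

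By symmetrization and Massart's lemma \cite[Ch.~3]{mohri}, the supremum over these events of probability minus empirical frequency has expectation at most $2\sqrt{2\log\Pi/n_0}$. This is at most $\eta$ if the constant in $n_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:fw}
If $\|A_z\ts\|\leq b$ and at least $k/2$ rounds succeed at $z$, then
\[
\ell_{\theta_k(z)}(z)\leq\ell^\star(z)+\frac{16D^2}{\mu k}+\frac\mu2+2 .
\]
\end{lemma}

\begin{proof}
Drop $z$ from the notation. Let $\beta$ attain the minimum defining $\ell^\star$. Put $H=4D^2/\mu$ and $e_j=F(\theta_j)-F(\beta\ts)-2$. Since $\|A(v_j-\theta_{j-1})\|\leq2D$, inequalities \eqref{eq:smooth} and \eqref{eq:inexact} and the choice of $t_j$ give
\begin{equation}\label{eq:step}
e_j\leq e_{j-1}+\min_{t\in[0,1]}\{-ts_j+t^2H/2\}.
\end{equation}
In particular, $e_j$ never increases.

In a successful round, $\ip{g}{v_j}\leq-|\ip{g}{\ts}|\leq\ip{g}{\beta\ts}$. Also, $\|A(\theta_{j-1}-\beta\ts)\|\leq D+b\leq2D$. Hence \eqref{eq:inexact} and convexity yield
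\[
s_j\geq\ip{\nabla F(\theta_{j-1})}{\theta_{j-1}-\beta\ts}-2\geq e_{j-1}.
\]
By \eqref{eq:step}, $e_j\leq(1-t)e_{j-1}+t^2H/2$ for every $t\in[0,1]$.

We claim that $e_j\leq2H/(i+2)$ after the $i$-th success. For $i=1$, take $t=1$. For $i\geq2$, take $t=2/(i+1)$ and use induction to get $e_j\leq2Hi/(i+1)^2\leq2H/(i+2)$. Thus $e_k\leq4H/k$, and \eqref{eq:close} completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
For every outcome of the run and every $x$,
\[
\int_{\Y}\exp\big(-\ell_{\theta_k(x,y)}(x,y)\big)\,\mathrm{d}y\leq e^{\Delta_1}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the set of vectors $k^{-1}\sum_{j=1}^ki_jw_j$, where $w_j\in\{0,\pm\zeta_{j,1},\dots,\pm\zeta_{j,m}\}$ and the $i_j$ are non-negative integers with sum at most $2k$. This set does not depend on $z$, and it has at most $(2m+1)^k\binom{3k}{k}\leq(24m)^k$ elements.

For any $z$, we have $\theta_k(z)=\sum_jc_jv_j(z)$ with $c_j\geq0$ and $\sum_jc_j\leq1$. Round the coefficients, one at a time, to adjacent multiples of $1/k$. An unbiased random rounding of $c_j$ has variance at most $1/(4k^2)$. By \eqref{eq:smooth}, it increases $F_z$ by at most $D^2/(8\mu k^2)$ in expectation, so one of the two roundings does no worse. After $k$ roundings we reach some $\theta'\in\mathcal{C}$ with
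\[
F_z(\theta')\leq F_z(\theta_k(z))+D^2/(8\mu k).
\]
Together with \eqref{eq:close}, this gives
\[
e^{-\ell_{\theta_k(z)}(z)}\leq e^{D^2/(8\mu k)+\mu/2}\sum_{\theta\in\mathcal{C}}e^{-\ell_\theta(z)} .
\]
Integrate over $y$ and apply Assumption~\ref{as:norm}.
\end{proof}

We now prove the theorem. Lemma~\ref{lem:count} and \eqref{eq:score} give $\int e^{-R(x,y)}\mathrm{d}y\leq1$.

By Lemma~\ref{lem:round} and Markov's inequality, more than $k/2$ rounds of a run fail at $Z$ with probability at most $10\eta=\epsilon/2$. So, with probability at least $1/2$ over the run, Lemma~\ref{lem:fw} applies on a set of $P_Z$-measure at least $1-\epsilon$. Some run has this property with probability at least $1-2^{-L}\geq1-\delta$. Then \eqref{eq:score} and \eqref{eq:balance} give \eqref{eq:pointwise}.

The last step is the binomial argument of \cite{dhillon,zecchin}. Under the stated hypotheses, $\Pr_Z[R(Z)\leq\tau+\Delta]\geq1-\alpha+\epsilon$. If $\mathcal{Q}_{1-\alpha}>\tau+\Delta$, the number of calibration scores that are at most $\tau+\Delta$ is less than
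\[
(\ncal+1)(1-\alpha)\leq\ncal(1-\alpha+\epsilon/2).
\]
By Hoeffding's inequality, this has probability at most $e^{-\ncal\epsilon^2/2}$. Otherwise, the normalization of $R$ gives $|\GCP(x)|\leq e^{\tau+\Delta}$ for all $x$, and \eqref{eq:final} follows.\qed

\subsection{Proof of Theorem~\ref{th:converse}}

Let $\nu$ be either the uniform distribution on $\{-1,1\}^T$ or $\mathcal{N}(0,I_T)$, and let $\psi(\theta)=\log\E_{a\sim\nu}e^{\ip{a}{\theta}}$. We first lower $\psi$ near a hidden point, in a way that preserves convexity and that few queries can detect.

\begin{lemma}\label{lem:well}
Let $s,h>0$, and let $\ts$ be uniform on $\{\pm s/\sqrt T\}^T$. There is a convex function $\tilde\psi$, depending on $\ts$, with the following properties.
\begin{enumerate}
\item[(i)] Its gradient is $2$-Lipschitz, and lies in $[-1,1]^T$ when $\nu$ is uniform on $\{-1,1\}^T$.
\item[(ii)] We have $\psi-s^2\leq\tilde\psi\leq\psi$ and $\tilde\psi(\ts)\leq h$.
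\item[(iii)] At any fixed $\theta$, the values and gradients of $\psi$ and $\tilde\psi$ agree with probability at least $1-e^{-hT/(2s^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f^{\mathrm c}$ for the convex conjugate of $f$. The gradient of $\psi$ is $1$-Lipschitz, with $\psi(0)=0$ and $\nabla\psi(0)=0$. So $\psi^{\mathrm c}$ is $1$-strongly convex and $\psi^{\mathrm c}(g)\geq\|g\|_2^2/2$. Define
\[
q(g)=\tfrac14\|g\|_2^2+\ip{g}{\ts}-h,\qquad\tilde\psi=\big(\max\{\psi^{\mathrm c},q\}\big)^{\mathrm c}.
\]
The maximum is $1/2$-strongly convex. It has the same domain as $\psi^{\mathrm c}$, which is $[-1,1]^T$ in the uniform case. This gives (i).

Next, $q(g)-\psi^{\mathrm c}(g)\leq\ip{g}{\ts}-\|g\|_2^2/4\leq s^2$, and $\tilde\psi(\ts)\leq q^{\mathrm c}(\ts)=h$. This gives (ii).

For (iii), let $g=\nabla\psi(\theta)$. If $q(g)\leq\psi^{\mathrm c}(g)$, then
\[
\tilde\psi(\theta)\geq\ip{g}{\theta}-\psi^{\mathrm c}(g)=\psi(\theta).
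\]
The non-negative differentiable function $\psi-\tilde\psi$ then vanishes at $\theta$, and so does its gradient. Otherwise,
\[
\ip{g}{\ts}>\tfrac14\|g\|_2^2+h\geq\sqrt h\,\|g\|_2 .
\]
By Hoeffding's inequality, this has probability at most $e^{-hT/(2s^2)}$.
\end{proof}

\subsubsection{The instances}
For parts (a) and (b), let $\nu$ be uniform on $\{-1,1\}^T$, and set
\[
\sigma=1,\qquad h=s/8,\qquad T=\lceil16s\log(40N)\rceil .
\]
In (a), take $s=b/\sqrt2$. In (b), take $s=(b^2/(68\log(40N)))^{1/3}$. The assumption $\Delta_-\geq C$ ensures $s\geq2$, and hence $T\geq64$. For part (c), let $\nu=\mathcal{N}(0,I_T)$, $s=b/\sqrt2$, and
\[
\sigma=s/12,\qquad h=\sigma^2,\qquad T=\lceil288\log(80N)\rceil .
\]
In all parts, let $\tau=\log2-\sigma s/4+h$ and $M=\lceil e^{s^2}\rceil$.

Labels are pairs $y=(a,i)$, with $a$ in the support of $\nu$ and $i\in\{1,\dots,M\}$. The measure on $\Y$ is the product of $\nu$ and the uniform distribution, so $|\Y|=1$. In (a) and (b), this is normalized counting measure. There are $40n$ \emph{hard} inputs and one \emph{easy} input.

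An instance is indexed by $\ts$ and by a map $J$ from the hard inputs to $\{1,\dots,M\}$. With probability $5\alpha/4$, the input $X$ is a uniformly random hard input and $Y=(\sigma a,J(X))$, with $a\sim\nu$ independent of $X$. Otherwise, $X$ is the easy input and $Y$ is a fixed label $y_0$. Note that $P_Z$ does not depend on $\ts$.

On hard inputs, the loss is
\[
\ell_\theta(x,(a,i))=\log2-\ip{a}{\theta}+
\begin{cases}\tilde\psi(\theta),&i=J(x),\\ \psi(\theta),&i\neq J(x).\end{cases}
\]
On the easy input, it equals $\tau$ at $y_0$ and $\log2$ elsewhere, for all $\theta$.

Assumption~\ref{as:norm} holds on hard inputs, because by (ii) the integral is at most $(1+e^{s^2}/M)/2\leq1$. It holds on the easy input because $e^{-\tau}|\{y_0\}|\leq1/2$.

By (i), the smooth case holds with $A_z=\sqrt2I$, which we use in (a) and (c). In (b), the Lipschitz case holds with $A_z=2\sqrt TI$, and $4Ts^2\leq68s^3\log(40N)=b^2$. So $\ts\in\Theta_b$ in every part.

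Finally, $\Pr_{a\sim\nu}[\ip{a}{\ts}\geq s/4]\geq1/3$. Indeed, this probability exceeds $0.4$ for Gaussian $\nu$, and in the uniform case the Berry--Esseen error is at most $1/(2\sqrt T)\leq1/16$. By (ii), the loss of $\ts$ on a hard example is at most $\tau$ on this event. Thus
\[
\Pr[\ell_{\ts}(Z)>\tau]\leq\frac{5\alpha}{4}\cdot\frac23=\frac{5\alpha}{6},
\]
which is \eqref{eq:goodmodel}.

From now on, draw $\ts$ and $J$ uniformly and independently. It suffices to prove \eqref{eq:lower} on average. Condition on the test input $X$ being hard. Reliability implies
\begin{equation}\label{eq:hardcov}
\Pr[Y\in\Gamma(X)]\geq1-\frac{\alpha}{5\alpha/4}=\frac15 .
\end{equation}
Let the \emph{null oracle} answer queries with $\psi$ in place of $\tilde\psi$. It depends on neither $\ts$ nor $J$.

\subsubsection{Parts (a) and (b)}
Let $Y'$ be an independent uniform label. Run the predictor with the null oracle, on either $(X,Y)$ or $(X,Y')$. Its queries are independent of $\ts$. By (iii), the true oracle would answer all of them identically, except with probability $Ne^{-T/(16s)}\leq1/40$. In that case the true run and the null run coincide.

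The input $X$ occurs in the data with probability at most $1/40$. When it does not, $Y$ is uniform given $X$ and the data, just as $Y'$ is. So the acceptance probabilities of the two null runs differ by at most $1/40$. With \eqref{eq:hardcov}, we obtain
\[
\E|\Gamma(X)|=\Pr[Y'\in\Gamma(X)]\geq\frac15-\frac3{40}=\frac18 .
\]
Removing the conditioning on a hard input, and using $\tau=\log2-s/8$, gives
\[
\Lambda(\Gamma)\geq\frac\alpha8=\frac{\alpha}{16}e^{\tau+s/8}.
\]
Since $s\geq c\Delta_-$, this proves (a) and (b).

\subsubsection{Part (c)}
Count the returned parameter $\theta$ as one more query. As above, the true and null runs coincide and $\tilde\psi(\theta)=\psi(\theta)$, except with probability $(N+1)e^{-T/288}\leq1/40$. Call this event $E$.

On $E$, the set $\Gamma(X)$ has the form $\{(a,i):\ip{a}{e}\geq t\}$ for a unit vector $e$ and some $t\in[-\infty,\infty]$. Let $\bar\Phi$ be the standard Gaussian tail function. This set has measure $\bar\Phi(t)$ and conditional coverage $\bar\Phi(t/\sigma)$. Since $\bar\Phi(1.3)<1/10$, inequality \eqref{eq:hardcov} implies
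\[
\Pr[E\text{ and }t\leq1.3\sigma]\geq\frac15-\frac1{40}-\frac1{10}=\frac3{40}.
\]
We have $\bar\Phi(1.3\sigma)\geq ce^{-\sigma^2}$ and $\tau=\log2-2\sigma^2$. Hence
\[
\Lambda(\Gamma)\geq c\alpha e^{-\sigma^2}=\frac{c\alpha}{2}e^{\tau+\sigma^2},
\]
with $\sigma^2=b^2/288$.\qed

\subsection{Proofs for the Examples}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The logistic loss satisfies Assumption~\ref{as:norm}, and it is smooth with $K=1$ and $A_zW=W\phi(x)$. Also, $\ts=W/\gamma\in\Theta_b$. Fix $(x,y)$ with $\ip{y}{u(x)}\geq h(x)+\gamma T$, and write $S=\Gamma^\star(x)$. We claim that
\begin{equation}\label{eq:temper}
\ell^\star(x,y)\leq\log(4|S|)+4\sqrt T .
\end{equation}

Let $q_\beta$ be the distribution on $\Y$ with probabilities $e^{-\ell_{\beta W}(x,\cdot)}$. At $\beta=1/\gamma$, the complement of $S$ has mass at most $2^Te^{-T}q_\beta(y)\leq q_\beta(S)$. So there is a smallest $\beta\in[0,1/\gamma]$ with $q_\beta(S)\geq1/2$. If it is zero, then $|S|\geq2^{T-1}$ and $\ell_0(x,y)=T\log2$, which gives \eqref{eq:temper}.

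Otherwise, $q_\beta(S)=1/2$ by continuity. Under $q_\beta$, the variable $-\log q_\beta$ has some mean $H$ and variance
\[
\sum_t\frac{(\beta u_t)^2}{\cosh^2(\beta u_t)}\leq T.
\]
By Chebyshev's inequality, the set $S'$ of labels at which it lies within $2\sqrt T$ of $H$ has mass at least $3/4$. Then $q_\beta(S\cap S')\geq1/4$, so $|S|\geq e^{H-2\sqrt T}/4$. Moreover, $S'$ contains a label outside $S$, and that label is less likely than $y$. Hence $-\log q_\beta(y)\leq H+2\sqrt T$, which proves \eqref{eq:temper}.

By Markov's inequality, $|\Gamma^\star(X)|\leq\Lambda(\Gamma^\star)/\epsilon$ with probability at least $1-\epsilon$. Theorem~\ref{th:main} therefore applies with $\tau=\log(4\Lambda(\Gamma^\star)/\epsilon)+4\sqrt T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Write $\xi=y-f_0(x)-W\phi(x)$, and let $V=\Lambda(\Gamma^\star)$ be the volume of the ball of radius $r$. For the Euclidean norm, use
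\[
\ell_W(x,y)=\frac{T\|\xi\|_2^2}{2r^2}+\frac T2\log\frac{2\pi r^2}{T}.
\]
This log-loss is smooth with $A_zW=\sqrt T\,W\phi(x)/r$, so we take $b=\rho\sqrt T$. The set $\Gamma^\star(x)$ is its level set at $e^\tau=(2\pi er^2/T)^{T/2}$.

For a general norm, use
\[
\ell_W(x,y)=\frac{T\|\xi\|_\circ}{r}+\log\frac{T!\,V}{T^T}.
\]
This is a log-loss because $\int e^{-T\|\xi\|_\circ/r}\mathrm{d}\xi=T!\,V/T^T$. It is Lipschitz with $A_zW=T\,W\phi(x)/r$, so we take $b=\rho T$. The set $\Gamma^\star(x)$ is its level set at $e^\tau=e^TT!\,V/T^T$. The additive constant affects neither training nor \eqref{eq:cp}, so $V$ need not be computed.

In both cases, Stirling's formula gives $e^\tau\leq C\sqrt T\,V$, and Theorem~\ref{th:main} yields the result.
\end{proof}

\end{document}
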